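\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newcommand{\set}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}
\title{A Logarithmic Feedback Threshold for Cooperative Relay Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully cooperative two-receiver relay broadcast channel, memoryless and with finite alphabets, is constructed with the following property. Under the average error criterion, every rate in a certain interval is achievable with $O(\log n)$ feedback bits in $n$ channel uses, and none is achievable with $o(\log n)$ bits. The interval can be made arbitrarily long by enlarging the alphabets. Thus the capacity region jumps at zero feedback rate, and no bounded number of feedback bits recovers the whole jump. On these channels Wu's rate regions, even with unlimited feedback, fall arbitrarily many bits short of what logarithmic feedback achieves.
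\end{abstract}

\section{Introduction}
In a cooperative relay broadcast channel (RBC), the receivers of a broadcast have channel inputs of their own \cite{LV}, \cite{LK}. Wu \cite{Wu} added rate-limited feedback links from the receivers to the transmitter and derived achievable regions for the resulting model. These regions extend those of Liang and Kramer \cite{LK}, Gabbai and Bross \cite{GB}, and Wu and Wigger \cite{WW}. They measure feedback by its rate, so they assign no value to a number of feedback bits that is sublinear in the blocklength.

Without relaying, nothing is lost by this. Feedback of vanishing rate does not enlarge the capacity region of a multiple access channel \cite{SG}. The same holds for discrete broadcast channels, by the exponentially strong converse of Kosut and Kliewer \cite{KK}. For general networks, they distinguish edge removal properties according to whether an extra link carries a bounded, a slowly growing, or any sublinear number of bits. The closest earlier examples we know in which such a link matters are due to Langberg and Effros \cite{LE} and to Noorzad, Langberg and Effros \cite{NLE}. They use a constant number of cooperation bits and the \emph{maximal} error criterion. A logarithmic scale is known for the secret key needed on adversarial channels \cite{Lan}.

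In this paper we show that the average-error capacity of a fixed memoryless RBC can change \emph{inside} the sublinear range, and we find the order at which it does so. On our channel, $10^{-7}\log n$ feedback bits leave the capacity far below the value reached with a larger multiple of $\log n$ bits. The main work is the converse, which holds for all codes. As a consequence, the regions of \cite{Wu} can be improved by arbitrarily many bits per channel use while their unlimited feedback is reduced to $O(\log n)$ bits in total.

The idea is as follows. Receiver~2 can use its input to walk through a sequence of hidden permutations, and Receiver~1 can help it fully only by learning the walk. Retracing the walk backward is cheap, but following it forward is expensive. Feedback of the endpoint therefore unlocks the whole block. However, Receiver~2 learns its position only with the help of an erasure link, which has bursts of logarithmic length. To survive them it must interleave logarithmically many walks, and each walk has its own endpoint.

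The converse uses several known ideas. We turn a code into a protocol in which two parties announce a bit while hiding who knew it, a version of cryptogenography \cite{BJSW}. We rule this out by sharpening dependence balance \cite{HW} with a conditionally independent copy, as in \cite{ZY}. Revealing one of two shares at random comes from \cite{BJKS}. The $\mathbb Z_4$ sharing and the planting of a second solution are adapted from \cite{GP}, and the contraction argument follows \cite{AG}.

Section~\ref{sec:model} gives the model and the channel, and Section~\ref{sec:results} states the results. Section~\ref{sec:compare} compares them with the regions of \cite{Wu}. The coding scheme is in Section~\ref{sec:scheme} and the converse in Section~\ref{sec:converse}. Section~\ref{sec:conclusion} lists what remains open.

Notations: Logarithms are to base $2$, $X^n=(X_1,\dots,X_n)$, and $X_{\set I}=(X_i)_{i\in\set I}$. Bitwise addition modulo $2$ is written $\oplus$. In sums over $\mathbb Z_4$, bits are read as $0,1\in\mathbb Z_4$.

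\section{System model}\label{sec:model}
We use the fully cooperative model of \cite{Wu}, with a memoryless law $P_{Y_1Y_2|XX_1X_2}$ on finite alphabets. At time $i$, Receiver $r\in\{1,2\}$ sends $X_{r,i}(Y_r^{i-1})$, observes $Y_{r,i}$, and feeds back $F_{r,i}(Y_r^i)\in\set F_{r,i}$ without noise. The transmitter's input is a function of the messages and the past feedback. A code uses
\[
k=\sum_{r=1}^2\sum_{i=1}^n\log|\set F_{r,i}|
\]
feedback bits. It may divide them freely between receivers and times.

We study the corner point $R_0=R_1=0$, where one uniform message $M$ is sent to Receiver~2. Let $C(k_n)$ be the supremum of the rates achievable with vanishing average error probability and at most $k_n$ feedback bits at blocklength $n$. Thus $C(0)$ is the capacity without feedback and $C(\infty)$ the capacity with perfect feedback.

\subsection{The channel}
Fix a positive integer $\ell$ and put
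\[
q=2^\ell,\qquad \set V=\{0,1\}^\ell,\qquad L=2\ell q^2 .
\]
Our arrays have $q^2$ \emph{slots} $(j,a)\in\set V\times[1:q]$, and the slots with the same $j$ form \emph{row} $j$. A \emph{packet} is an array with an element of $\mathbb Z_4^\ell$ in each slot, so it has $L$ bits. The inputs are
\[
X=(A,A'),\qquad X_1=(V,D),\qquad X_2=P,
\]
where $A,A'$ are packets, $V,P\in\set V$, and $D\in\{0,1\}^{2L+6\ell}$. At each use the channel draws the following, independently and uniformly:
\begin{itemize}
\item an array $Z$ over $\set V$ whose row sums $\pi(j)=\bigoplus_a Z(j,a)$ form a permutation $\pi$ of $\set V$;
\item an array $E$ over $\set V$;
\item packets $W=(W(j))_{j\in\set V}$, called \emph{pads};
\item a position $N\in[1:q]$;
\item the \emph{private noise} $\Xi$ of Receiver~2, consisting of an erasure bit and a list of $q$ decoys. Each decoy is a pair made of an element of $\set V$ and a packet.
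\end{itemize}
Put
\[
B=A+2Z+E,\quad J=\pi^{-1}(P),\quad K=A+W(J).
\]
The outputs are
\[
Y_1=(B,\,W,\,N,\,\text{row $V$ of }A'),\qquad Y_2=(G,\tilde D).
\]
Here $G$ is the list of decoys with its $N$th element replaced by $(J,K)$. The symbol $\tilde D$ is $D$ or an erasure, according to the erasure bit. This erasure link has capacity $L+3\ell$.

Since $(Z,E)\mapsto 2Z+E$ is injective, row $j$ of $A$ and row $j$ of $B$ together determine $\pi(j)$. Also
\begin{equation}\label{eq:noise}
H(2Z+E)\ge L-\ell q .
\end{equation}

\section{Main Results}\label{sec:results}
Throughout, $c=10^{-7}$.

\begin{Theorem}\label{th:main}
For every sufficiently large $\ell$, the channel of Section~\ref{sec:model} satisfies
\begin{equation}\label{eq:conv}
C(c\log n)\le L-cq^2 .
\end{equation}
For every $\epsilon>0$ there is a finite $c'=c'(\ell,\epsilon)$ such that
\begin{equation}\label{eq:ach}
C(c'\log n)\ge L-\epsilon ,
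\end{equation}
and this needs feedback from Receiver~2 only.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:scheme} for \eqref{eq:ach} and Section~\ref{sec:converse} for \eqref{eq:conv}.
\end{IEEEproof}

\begin{Corollary}
On this channel, $\Theta(\log n)$ feedback bits are necessary and sufficient for each rate in $(L-cq^2,L)$. In particular, the capacity region is discontinuous at zero feedback rate. Every positive feedback rate from Receiver~2 gives a capacity at least $cq^2$ above $\sup_{k\in\mathbb N}C(k)$.
\end{Corollary}

\begin{Remark}
The cut-set bound gives $C(\infty)\le L+2\ell q$. So for large $\ell$, logarithmic feedback yields all but a vanishing fraction of the perfect-feedback gain $C(\infty)-C(0)$.
\end{Remark}

\begin{Remark}
The gap $cq^2$ is unbounded in $\ell$, but it is a small fraction of $L$, and the constants are not optimized. We do not claim that feedback below the threshold is entirely useless.
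\end{Remark}

Let $\set R_1,\set R_2,\set R_3^{(1)},\set R_3^{(2)}$ be the regions of \cite[Theorems 1--3]{Wu}, where $X_2$ is held constant in $\set R_1$.

\begin{Theorem}\label{th:wu}
On the same channel and for all feedback rates, every point of these four regions satisfies $R_2\le C(0)+3\ell q$.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:compare}.
\end{IEEEproof}

\section{Comparison with $\set R_1$, $\set R_2$ and $\set R_3$}\label{sec:compare}
The list $G$ is uniform and independent of the inputs. Given $X_1$, the symbol $\tilde D$ is independent noise. Hence $I(U_0,U_2,X_1;Y_2|X_2)\le L+3\ell$ and $I(U_0,U_2;Y_2|X_1,X_2)=0$. By \eqref{eq:noise}, also $I(X;Y_1|X_1,X_2)\le3\ell q$.

Take $Q=(X_1,X_2)$ and $U=(U_0,U_2)$ in $\set R_2$. Take $Q=(U_0,X_1,X_2)$ and $U=U_2$ in the other regions. In each case
\begin{multline}\label{eq:cf}
R_2\le 3\ell q+\min\{I(U;\hat Y_1,G|Q),\\ L+3\ell-I(\hat Y_1;Y_1|Q,U,G)\}.
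\end{multline}
For $\set R_1$ this follows from the constraint on $R_0+R_2$ and the second constraint on $R_0+R_1+R_2$. For $\set R_3^{(1)}$ it follows from the two constraints on $R_0+R_2$. For $\set R_2$ and $\set R_3^{(2)}$ it follows from the constraint on $R_0+R_2$ and the identity
\[
I(U;\hat Y_1,G|Q)=I(\hat Y_1;Y_1|Q,G)-I(\hat Y_1;Y_1|Q,U,G).
\]

The minimum in \eqref{eq:cf} is a compress-forward rate \cite{CE}, \cite[Ch.~16]{EK}. To achieve it, let a time-sharing variable $Q$ fix $V$ and $P$, and use the erasure link as a bit pipe. No feedback is needed, which proves Theorem~\ref{th:wu}. Together with Theorem~\ref{th:main} it gives the following.

\begin{Corollary}
For large $\ell$, the best $R_2$ in the convex hull of the four regions, with unlimited feedback, is at least $cq^2-3\ell q-1$ below a rate achievable with $O(\log n)$ feedback bits.
\end{Corollary}

\section{Coding scheme with logarithmic feedback}\label{sec:scheme}
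Fix an integer $b$. We send $b$ groups of $m$ message packets over $b+2$ blocks of length $m+2w$, where $w$ divides $m$. Each group occupies three consecutive blocks, as in Table~\ref{tab:scheme}. The stages use different inputs or different times, so a new group can start in every block. Times are counted within a block.

\begin{table}
\centering
\caption{Stages for one group of packets}\label{tab:scheme}
\begin{tabular}{cll}
\toprule
Block & Stage & Resources\\
\midrule
1 & forward walks & $A$, $P$, $4\ell$ bits of $D$\\
1 & endpoints & feedback, last $w$ uses of $A',V$\\
2 & backward walks & first $m$ uses of $A',V$\\
3 & pads & other $2L+2\ell$ bits of $D$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Code construction}
The first $4\ell$ bits of $D$ form an erasure channel of capacity $2\ell$. Choose for it a code of length $w$ and rate $\ell$ with error probability at most $2^{-\gamma w}$, where $\gamma>0$ does not depend on $w$. Put $w=\lceil(2/\gamma)\log n\rceil$. The other bits of $D$ form an erasure channel of capacity $L+\ell$. Choose for it a reliable code of length $m$ and rate $L$.

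\subsubsection{Encoding and feedback}
In the first block the transmitter sends the packets $A_1,\dots,A_m$. Receiver~1 cuts $N_1,\dots,N_m$ into runs of length $w$ and sends each run with the short code during the next $w$ uses. Thus Receiver~2 knows $(J_i,K_i)$ before time $i+2w$. It sends $P_i=J_{i-2w}$ for $2w<i\le m$, and a constant otherwise. Consequently
\begin{equation}\label{eq:chain}
\pi_i(J_i)=J_{i-2w},\qquad 2w<i\le m .
\end{equation}
At time $m+w$ it feeds back $J_{m-2w+1},\dots,J_m$. The transmitter passes these to Receiver~1 in the last $w$ uses, through a fixed row of $A'$.

\subsubsection{Receiver 1's decoding}
In the second block the transmitter sends $A'=A_i$ for $i=m,m-1,\dots,1$. When $A_i$ is offered, Receiver~1 already knows $J_i$. It sets $V=J_i$, computes $\pi_i(J_i)$, and learns $J_{i-2w}$ from \eqref{eq:chain}. In the third block it sends the pads $W_i(J_i)$, $i\in[1:m]$, with the long code.

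\subsubsection{Receiver 2's decoding}
Receiver~2 outputs $A_i=K_i-W_i(J_i)$.

The total error probability is at most $n2^{-\gamma w}+o(1)\to0$. The rate tends to $Lb/(b+2)$, and $2bw\ell$ feedback bits are used. Choosing $b$ large proves \eqref{eq:ach}.

\section{Converse for fewer than $c\log n$ feedback bits}\label{sec:converse}
We first show that a code of high rate lets Receiver~1 guess most $J_i$. We then ask whether a burst of erasures would have changed the input $P_i$. If not, guessing needs more feedback than is available. If so, feedback does not help with the guess.

\subsection{Two inequalities}
Consider a finite protocol between Alice and Bob with inputs $x,y\in\{-1,0,1\}^w$. It may use private and public coins, and the public coins are part of the transcript $\tau$. The law of the transcript has the form $Q(\tau|x,y)=\alpha(\tau,x)\alpha'(\tau,y)$, and it is a pmf for \emph{every} pair $(x,y)$.

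\begin{Lemma}\label{le:anon}
Let $\sigma\in\{\pm1\}^w$ and $O\in\{0,1\}^w$ be independent and uniform. Put $\sX_i=O_i\sigma_i$ and $\sY_i=(1-O_i)\sigma_i$. Let $\Pi$ be jointly distributed with these, let $Q$ be the law of a protocol, and set
\[
\kappa=\E\log\frac{p(\Pi|\sX,\sY)}{Q(\Pi|\sX,\sY)},\qquad \iota=I(O;\Pi|\sigma).
\]
Then all functions $\hat\sigma_i(\Pi)\in[-1,1]$ satisfy
\[
\frac1w\sum_i\E[\sigma_i\hat\sigma_i]\le3\Big(\frac{\iota+\kappa}{w}\Big)^{1/4}.
\]
\end{Lemma}
\begin{IEEEproof}
We may assume $\eta=(\iota+\kappa)/w\le1$. Given $\Pi$, let $\tilde\sY$ be a copy of $\sY$ that is independent of $\sX$. By the product form, $-\log Q(\Pi|\sX,\tilde\sY)$ and $-\log Q(\Pi|\sX,\sY)$ have the same mean. Gibbs' inequality then gives $H(\Pi|\sX,\tilde\sY)\le H(\Pi|\sX,\sY)+\kappa$. Hence
\begin{align*}
I(\sX;\tilde\sY)&=I(\sX;\Pi)+I(\sY;\Pi)-I(\sX,\tilde\sY;\Pi)\\
&\le I(\sX;\Pi)+I(\sY;\Pi)-I(\sX,\sY;\Pi)+\kappa\\
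&=I(\sX;\sY)-I(\sX;\sY|\Pi)+\kappa\ \le\ \iota+\kappa .
\end{align*}
The last step uses $I(\sX;\sY)=H(O)$ and $I(\sX;\sY|\Pi)\ge H(O|\Pi)$.

Let $u_i=\E[\sX_i|\Pi]$ and $v_i=\E[\sY_i|\Pi]$. By Pinsker's inequality,
\begin{align*}
\E[u_iv_i]=\E[\sX_i\tilde\sY_i]&\le\big(2I(\sX_i;\tilde\sY_i)\big)^{1/2},\\
\E(u_i-v_i)^2&\le2I(\sX_i-\sY_i;\Pi).
\end{align*}
The $\sX_i$ are independent, so $\sum_iI(\sX_i;\tilde\sY_i)\le w\eta$. The $\sX_i-\sY_i$ are independent fair signs, independent of $\sigma$, so $\sum_iI(\sX_i-\sY_i;\Pi)\le\iota$. The average of $\E(u_i+v_i)^2$ is therefore at most $4\sqrt{2\eta}+2\eta\le9\sqrt\eta$. Finally $\E[\sigma_i\hat\sigma_i]\le\E|u_i+v_i|$.
\end{IEEEproof}

\begin{Lemma}\label{le:smooth}
Let $(A,E)\in\mathbb Z_4^s\times\{0,1\}^s$ have any law. Let $\beta$ be uniform on $\{0,1\}^s$ and independent of $(A,E)$, and put $T=A+\beta E$ coordinatewise. For any family of disjoint sets $t\subseteq[1:s]$,
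\[
\sum_t\big(2|t|-H(T_t|T_{t^c},\beta)\big)\le127\big(3s-H(A,E)\big).
\]
\end{Lemma}
\begin{IEEEproof}
First let $s=1$. Join two values of $(A,E)$ if they share $A$ or share $A+E$. This gives a cycle of length $8$. Let $v$ be the sum, over its edges, of the absolute differences of the probabilities. Each probability is within $v/2$ of $1/8$, so the $\chi^2$ bound gives $3-H(A,E)\le16v^2\log e$. Pinsker's inequality for each value of $\beta$ gives $1-H(E|T,\beta)\ge(v^2/8)\log e$. Since $H(A,E)=H(T|\beta)+H(E|T,\beta)$, we get
\[
2-H(T|\beta)\le\tfrac{127}{128}\big(3-H(A,E)\big).
\]

For several coordinates, apply this to each $u\in t$ conditionally on the earlier pairs $(A_{u'},E_{u'})$, $u'\in t$. The chain rule gives $2|t|-H(T_t|\beta_t)\le\frac{127}{128}(3|t|-H(A_t,E_t))$. Equivalently,
\[
2|t|-H(T_t|\beta_t)\le127\big(|t|-H(E_t|T_t,\beta_t)\big).
\]
Apply this conditionally on $(T_{t^c},\beta_{t^c})$ and sum over $t$. By subadditivity the sum is at most $127(s-H(E|T,\beta))$, and $H(E|T,\beta)\ge H(A,E)-2s$.
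\end{IEEEproof}

\subsection{Consequences of a high rate}
Suppose that there are codes of rate $R\ge L-cq^2$ with vanishing error probability and $k\le c\log n$. We fix a large $\ell$ and let $n\to\infty$. The constants in $O(\cdot)$ are absolute.

Let $F$ be all the feedback, so $H(F)\le k$. Put $S=(M,Z^n,E^n,W^n,N^n)$. Then $X^n$, $X_1^n$ and $Y_1^n$ are functions of $(S,F)$. Let $\Gamma$ consist of $V^n$ and the rows of the $A'_i$ that Receiver~1 obtains, so $H(\Gamma)\le nO(\ell q)$.

\begin{Lemma}\label{le:rate}
We have
\begin{align}
H(A^n\!,E^n|Z^n\!,W^n\!,N^n)&\ge n(3\ell q^2-cq^2-O(\ell q)),\label{eq:AE}\\
H(D^n|W^n,N^n)&\le n(2cq^2+O(\ell q)).\label{eq:D}
\end{align}
Moreover there are sets $\set L_i\subseteq\set V$, which are functions of $Y_1^n$, with
\begin{equation}\label{eq:list}
\sum_i\Pr[J_i\in\set L_i]\ge\tfrac34n,\qquad\sum_i\E|\set L_i|\le5n .
\end{equation}
\end{Lemma}
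\begin{IEEEproof}
We drop the superscripts $n$. The inputs at time $i$ depend only on $M$ and earlier noise. So \eqref{eq:noise} gives $H(B|M,\Xi,W,N)\ge n(L-\ell q)$, and therefore
\begin{equation}\label{eq:leak}
I(M,\Xi;Y_1,J)\le n\ell q+H(\Gamma,J)\le nO(\ell q).
\end{equation}
By Fano's inequality,
\begin{equation}\label{eq:fano}
I(M;J,K,\tilde D|N,\Xi)\ge nR-o(n).
\end{equation}

The variables $A$, $\Gamma$ and the noise determine $Y_2$. Hence $H(M,E)\le H(A,E|Z,W,N)+H(\Gamma)+o(n)$, which gives \eqref{eq:AE}.

Each pair $(J_i,K_i)$ is uniform given $(M,N,\Xi)$ and the earlier pairs. So $I(M;J,K|N,\Xi)=0$. Since $H(\tilde D|\Xi)\le n(L+3\ell)$, \eqref{eq:fano} gives
\[
H(\tilde D|M,J,K,N,\Xi)\le n(cq^2+3\ell)+o(n).
\]
As $K$ is a function of $(M,F,W,J)$, it follows that $H(\tilde D|M,W,N,\Xi)\le n(cq^2+O(\ell))$. The sequence $D_1,\dots,D_i$ does not depend on the $i$th erasure bit. The chain rule therefore gives
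\[
H(\tilde D|M,W,N,\Xi)\ge\tfrac12H(D|M,W,N,\Xi).
\]
Removing $(M,\Xi)$ from the conditioning by \eqref{eq:leak} proves \eqref{eq:D}.

Let $\Theta=(B,N,\Gamma,D)$ and $W_J=(W_i(J_i))_i$. Given $(M,F)$, the variables $W_J$ and $K$ determine each other. Using \eqref{eq:leak}, and then \eqref{eq:fano} with \eqref{eq:leak},
\begin{align*}
H(W_J,J|\Theta)&\le H(K|M,J,\tilde D,N,\Xi)+nO(\ell q)\\
&\le nL-I(M;K|J,\tilde D,N,\Xi)+nO(\ell q)\\
&\le n(cq^2+O(\ell q))\le nL/8 .
\end{align*}
Order the pads lexicographically and define
\[
\lambda_{ij}=-\log p\big(W_i(j)\,\big|\,\text{earlier pads},\Theta\big).
\]
Let $\set L_i=\{j:\lambda_{ij}\le L/2\}$, and take it empty on values of $Y_1$ of probability zero.

For fixed $(\Theta,J,W_J)$, the product of $2^{-\lambda_{ij}}$ over all $i$ and $j\ne J_i$ is a pmf on the remaining pads. By Gibbs' inequality, the sum of these $\lambda_{ij}$ has mean at least $H(W|W_J,J,\Theta)$. The sum of all $\lambda_{ij}$ has mean $H(W|\Theta)$. Subtracting,
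\[
\E\sum_i\lambda_{iJ_i}\le H(W_J,J|\Theta)\le nL/8 .
\]
Markov's inequality gives the first part of \eqref{eq:list}.

For the second part,
\[
\E\sum_{i,j}(L-\lambda_{ij})=I(W;\Theta)\le n\ell q+H(\Gamma,D).
\]
Also $\E(\lambda_{ij}-L)^+\le\max_{y>0}y\log(1/y)<1$. Hence $\frac L2\sum_i\E|\set L_i|\le n(2L+O(\ell q))$.
\end{IEEEproof}

\subsection{Replaying Receiver 2}
Put $w=\lfloor\frac12\log n\rfloor$ and cut time into $\lfloor n/w\rfloor$ \emph{windows} of length $w$. We ignore the fewer than $w$ remaining times, and $\operatorname{avg}_i$ denotes the average over the others.

For each window $\set I$, draw two fresh copies of $\Xi_{\set I}$. The copy $\Xi'_{\set I}$ has the usual law. The copy $\Xi''_{\set I}$ is conditioned on $w$ erasures. Now replay Receiver~2 through the window. The replay starts from its true past $Y_2^{<\set I}$ and keeps the true $A_i,D_i,Z_i,W_i,N_i$. It uses one of the two copies as private noise, and its feedback is discarded. Call the resulting inputs $P'_i$ and $P''_i$. These inputs and $Y_1^n$ are functions of
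\[
\Lambda=(S,F,\Xi_{<\set I},\Xi'_{\set I},\Xi''_{\set I}).
\]

Call this Experiment~0. In Experiment~1 for $\set I$, the code is actually run with $\Xi_{\set I}=\Xi'_{\set I}$. In Experiment~2 it is actually run with $\Xi_{\set I}=\Xi''_{\set I}$. Probabilities refer to Experiment~0 unless stated otherwise.

Let $\epsilon_{\set I}=I(F;\Xi_{\set I}|S,\Xi_{<\set I})$, so that $\sum_{\set I}\epsilon_{\set I}\le k$. Relative to Experiment~0, the law of $\Lambda$ has divergence $\epsilon_{\set I}$ in Experiment~1. In Experiment~2 the divergence is at most $2^w\epsilon_{\set I}$, because a burst has probability $2^{-w}$. Since $2^wwk/n\to0$, the three laws of $\Lambda$ are within $o(1)$ in total variation, on average over the windows.

In Experiment~1 we have $P'_i=P_i$. So \eqref{eq:list} gives
\begin{equation}\label{eq:split}
h_A+h_B\ge\tfrac34-o(1),
\end{equation}
where
\begin{align*}
h_A&=\operatorname{avg}_i\Pr[\pi_i^{-1}(P''_i)\in\set L_i],\\
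h_B&=\operatorname{avg}_i\Pr[P'_i\ne P''_i,\ \pi_i^{-1}(P'_i)\in\set L_i].
\end{align*}
We show that both are small.

\subsection{From the code to a protocol}
We embed the problem of Lemma~\ref{le:anon} at a set $\set T$ of times, with \emph{targets} $\hat P_i$. In Case~A, $\set T$ is a window and $\hat P_i=P''_i$. In Case~B, $\set T=\{i\}$ and $\hat P_i=P'_i$.

\subsubsection{Planting a second solution}
Independently of everything else, draw uniform $\delta_i\in\set V\setminus\{0\}$, $a_i\in[1:q]$ and $O_i\in\{0,1\}$. Also draw fair bits $\beta$, one for each $\mathbb Z_4$-coordinate of $A^n$. For $i\in\set T$ let
\[
\hat J_i=\pi_i^{-1}(\hat P_i),\qquad\bar J_i=\pi_i^{-1}(\hat P_i\oplus\delta_i).
\]
Obtain $Z_i^*$ from $Z_i$ by adding $\delta_i$ modulo $2$ in slot $(\bar J_i,a_i)$. Exactly two rows of $Z_i^*$ sum to $\hat P_i$. Call them $j_i(+1)$ and $j_i(-1)$, in lexicographic order, and define $\sigma_i$ by $\hat J_i=j_i(\sigma_i)$.

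For fixed $(\hat P_i,\delta_i,a_i)$, the map $Z_i\mapsto Z_i^*$ is two-to-one, and $\sigma_i$ distinguishes the two preimages. The array $Z_i$ is uniform and independent of $\hat P_i$ and the earlier signs. So $\sigma_{\set T}$ is uniform, as Lemma~\ref{le:anon} requires.

For $x=\pm1$, let $\Delta_i(x)$ be the packet with $2\delta_i$ in slot $(j_i(-x),a_i)$ and zeros elsewhere. Let $\Delta_i(0)=0$. Then $2Z_i=2Z_i^*+\Delta_i(\sigma_i)$. For $i\notin\set T$, put $Z_i^*=Z_i$ and omit the terms $\Delta_i$ below.

\subsubsection{Simulation}
Alice plays the transmitter and Bob plays Receiver~1. The variables $W^n,N^n,\beta,\delta,a$ are public coins. Alice privately draws $M$ and the bits of $E^n$ where $\beta=1$. Bob privately draws the other bits of $E^n$.

At time $i$, Alice first announces the target if $i\in\set T$. The array $Z_i^*$ is then drawn publicly, from the law induced by a uniform $Z_i$. Bob announces $(V_i,D_i)$. Alice announces the requested row and
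\[
T_i^*=A_i+\beta_iE_i+\Delta_i(x_i).
\]
Bob then uses the channel output
\[
B_i=T_i^*+2Z_i^*+(1-\beta_i)E_i+\Delta_i(y_i).
\]
At the end Bob announces all the $\set L_i$. The next two subsections say how Alice obtains the targets and the feedback.

These rules are defined for all inputs $(x,y)$. On the inputs $(\sX,\sY)$ of Lemma~\ref{le:anon}, they give the correct output $B_i=A_i+2Z_i+E_i$. In each experiment, let $\Pi$ be the collection of these public quantities, together with $F$, for the inputs $(\sX,\sY)$.

Our estimate is
\[
\hat\sigma_i=\mathbf 1[j_i(+1)\in\set L_i]-\mathbf 1[j_i(-1)\in\set L_i].
\]
It satisfies
\begin{equation}\label{eq:est}
\sigma_i\hat\sigma_i=\mathbf 1[\hat J_i\in\set L_i]-\mathbf 1[\bar J_i\in\set L_i].
\end{equation}
Since $\delta_i$ is independent of the run, \eqref{eq:list} gives $\operatorname{avg}_i\Pr[\bar J_i\in\set L_i]\le5/(q-1)+o(1)$.

\subsubsection{The transcript hides the owner}
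We claim that in Experiment~0, in either case,
\begin{equation}\label{eq:iota}
\sum_{\set T}I(O_{\set T};\Pi|\sigma_{\set T})\le400cn .
\end{equation}
The sum is over all windows in Case~A and over all their times in Case~B. Let
\[
\Omega=(Z^n,W^n,N^n,F,\Gamma,D^n,(\set L_i)_i,(P'_i,P''_i)_i).
\]
By \eqref{eq:AE} and \eqref{eq:D},
\begin{equation}\label{eq:def}
3\ell q^2n-H(A^n,E^n|\Omega)\le n(3cq^2+O(\ell q)).
\end{equation}

The pair $(\Pi,\sigma_{\set T})$ is a function of $(T^*,\beta,\Omega,\delta,a)$. Let $T=A^n+\beta E^n$, and let $t$ be the set of coordinates in the slots $(\bar J_i,a_i)$, $i\in\set T$. Then $T^*=T$ outside $t$. On $t$ they differ by a shift determined by $(O_{\set T},\Omega,\delta,a)$. Since $O_{\set T}$ is independent of $(T,\beta,\Omega,\delta,a)$,
\[
I(O_{\set T};\Pi|\sigma_{\set T})\le2|t|-H(T_t|T_{t^c},\beta,\Omega,\delta,a).
\]

Now fix a value of $\Omega$. The slots $(\bar J_i,a_i)$ are then independent of each other and of $(A^n,E^n,\beta)$. Each is uniform over $q(q-1)$ choices. Order these choices cyclically and shift them simultaneously. For each $\set T$ this gives $q(q-1)$ disjoint sets, each distributed as $t$. Sets belonging to different $\set T$ are also disjoint. Apply Lemma~\ref{le:smooth} to all these sets and average. By \eqref{eq:def}, the sum in \eqref{eq:iota} is at most
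\[
\frac{127\,n(3cq^2+O(\ell q))}{q(q-1)}\le400cn
\]
for large $\ell$.

\subsection{Case A: inputs chosen during a burst}
Here $\set T=\set I$ is a window. In the protocol, $F$ is a uniformly random public string, which Alice uses as the feedback. She simulates Receiver~2 privately up to the start of $\set I$. She then obtains the targets by giving it $w$ erasures and $w$ fresh uniform lists. We claim that
\begin{equation}\label{eq:kappa}
\kappa\le k+w\ell/q .
\end{equation}

In the protocol the targets are independent of $Z_{\set I}$. Drawing $(Z_i^*,\sigma_i)$ is therefore equivalent to drawing $Z_i$. So, both in the protocol and in Experiment~0, $(\sigma,O,\Pi)$ is obtained from $(S,\Xi_{<\set I},F,P''_{\set I})$ by the same random map. It suffices to bound the divergence between the two laws of this tuple. The pair $(S,\Xi_{<\set I})$ contributes zero, and $F$ contributes at most $k$.

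For the targets, let $G''_{\set I}$ be the lists seen in the burst replay of Experiment~0. The permutation, pads and decoys are fresh at each time. Hence $G''_{\set I}$ is uniform and independent of $(Y_2^{<\set I},N_{\set I})$. In particular, the protocol draws the targets from $p(\cdot|Y_2^{<\set I})$.

Let $\Psi=(G''_i(N_i))_{i\in\set I}$ be the true elements of these lists. Given $(S,\Xi_{<\set I},F)$, each candidate input sequence $u$ determines a value $\psi(u)$ of $\Psi$. The event $P''_{\set I}=u$ occurs exactly when the decoys, with $\psi(u)$ inserted, make Receiver~2 send $u$. Its conditional probability is thus $p(u|Y_2^{<\set I},N_{\set I},\Psi=\psi(u))$. So the targets contribute
\[
I(P''_{\set I};N_{\set I},\Psi|Y_2^{<\set I})=I(P''_{\set I};\Psi|N_{\set I},Y_2^{<\set I}).
\]
The $q$ cyclic shifts of $N_{\set I}$ select disjoint, independent parts of $G''_{\set I}$, and $P''_{\set I}$ is a function of $(Y_2^{<\set I},G''_{\set I})$. The last quantity is therefore at most $H(P''_{\set I})/q\le w\ell/q$. This proves \eqref{eq:kappa}.

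For large $\ell$ and $n$ we have $\kappa/w\le3c$. Lemma~\ref{le:anon}, \eqref{eq:est}, \eqref{eq:iota} and Jensen's inequality give
\begin{equation}\label{eq:hA}
h_A\le3(403c)^{1/4}+\frac5{q-1}+o(1).
\end{equation}

\subsection{Case B: inputs changed by a burst}
Here $\set T=\{i\}$ with $i\in\set I$, and the protocol simulates Experiment~2. Alice privately simulates Receiver~2 throughout the block, with a burst in $\set I$. She also runs the $\Xi'$-replay until it produces $P'_i$. She announces Receiver~2's feedback, and Bob announces Receiver~1's.

If $P''_i\in\{P'_i,P'_i\oplus\delta_i\}$, Alice stops the protocol at time $i$. We then truncate $\Pi$ and set $\hat\sigma_i=0$. This event is determined by $(\Omega,\delta)$, so \eqref{eq:iota} still holds.

Otherwise exactly one row of $Z_i^*$ sums to the actual input $P''_i$, and this row is $\pi_i^{-1}(P''_i)$ for either value of $\sigma_i$. So Alice can produce $Y_{2,i}$ without knowing $\sigma_i$. At all other times the permutation is public. The protocol is thus defined on all inputs, and on $(\sX,\sY)$ it reproduces Experiment~2 exactly.

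Lemma~\ref{le:anon}, with one coordinate and $\kappa=0$, gives
\[
\E[\sigma_i\hat\sigma_i]\le3\big(1-H(O_i|\Pi,\sigma_i)\big)^{1/4}
\]
in Experiment~2. All variables here are functions of $\Lambda$ and independent coins. The conditional entropy of a bit is uniformly continuous in total variation, whatever the conditioning alphabet \cite{AF}. So the inequality also holds in Experiment~0, with an error whose average over $i$ is $o(1)$.

We have $\Pr[P''_i=P'_i\oplus\delta_i]\le1/(q-1)$. With \eqref{eq:est}, \eqref{eq:iota} and Jensen's inequality, this gives
\begin{equation}\label{eq:hB}
h_B\le3(400c)^{1/4}+\frac6{q-1}+o(1).
\end{equation}

Since $6(403c)^{1/4}<1/2$, the bounds \eqref{eq:hA} and \eqref{eq:hB} contradict \eqref{eq:split} for large $\ell$. This proves \eqref{eq:conv} and completes the proof of Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conclusion}
We constructed a fully cooperative RBC on which an interval of rates needs exactly order $\log n$ feedback bits. Feedback rates alone therefore do not describe what feedback is worth in this model, and the regions of \cite{Wu} can miss an arbitrarily large gain. The construction uses the channel inputs of both receivers. It leaves open whether partially cooperative RBCs have such thresholds, and whether a threshold can occur at a power of $n$.

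\end{document}
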